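\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\re}{\operatorname{Re}}

\title{Policy Iteration for Analytic Systems using Carleman Linearization:\\ A Short Proof of Local Stability and Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kar, Bai and Chakrabortty proposed a reinforcement learning design that runs policy iteration on the Carleman lift of an analytic input-affine system. Their main result is that the data-driven update amounts to a Lyapunov equation, preserves stability, and converges to the optimal controller. We give a short, self-contained proof. It holds near the equilibrium, and assumes exact policy evaluation, a stabilizing analytic initial feedback, and a state weight that is positive definite or, more generally, makes the linearization observable. The proof rests on one completion of squares and Cauchy's estimate. It constructs the optimal cost matrix and gives a doubly exponential rate in a weighted norm. We then deduce local stability and convergence of the exactly evaluated truncated design at every order. An example shows that the weight in the norm and the restriction to a neighborhood are needed.
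\end{abstract}

\section{INTRODUCTION}

Policy iteration is a basic tool of reinforcement learning (RL) for control. For the linear quadratic regulator, Kleinman \cite{kleinman} showed that it preserves stability and converges from any stabilizing gain. Leake and Liu \cite{leake} and Saridis and Lee \cite{saridis} studied the nonlinear version. Its evaluation step can be carried out from measured trajectories without knowing the drift \cite{vrabie}.

Convergence is more delicate for nonlinear plants. The costs decrease, but each new controller is built from the \emph{gradient} of a cost, which monotonicity does not control. Meng et al.\ \cite{meng} point out this difficulty and turn to viscosity solutions. The domain of the controller can also shrink at each step. Lee, Park and Choi \cite{lee} and Ehring, Azmi and Haasdonk \cite{ehring} construct invariant domains for the iterates, and \cite{ehring} proves smoothness of each cost by estimating the derivatives of the flow of all orders. These works allow non-analytic data and domains that need not be small.

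For analytic plants, the local power series of the optimal cost goes back to Al'brekht \cite{albrekht} and Lukes \cite{lukes}. Amini, Sun and Motee \cite{amini} recast the problem by Carleman linearization \cite{carleman}. Kar, Bai and Chakrabortty \cite{kar} then developed policy iteration in the Carleman space. Their main result \cite[Theorems 2, 3 and 5]{kar} has three parts: equivalence of the data equation with a Lyapunov equation, stability of every iterate, and convergence to the optimal cost matrix. Their convergence argument takes that matrix as given, and carries the successive approximation theory of Aganovic and Gajic for bilinear systems \cite{ag94,ag95} over to infinitely many states.

In this paper we prove the three parts directly, by treating each infinite matrix as the list of Taylor coefficients of a holomorphic function. The leading blocks follow Kleinman's iteration. Hence, after finitely many steps, two consecutive controllers are close on a small complex ball. From then on, each step squares their distance, at the price of a slight shrinking of the ball, and the radii stay bounded away from zero. Besides elementary matrix theory and ordinary differential equations, we use only basic facts on holomorphic functions. We need no convergence theorem for bilinear systems, no stability theory in infinite dimensions, and no existence theorem for the Hamilton--Jacobi--Bellman equation.

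The ingredients are classical. The completion of squares and the matrix argument come from \cite{kleinman,leake,saridis}, and the equivalence of integral and differential policy evaluation from \cite{vrabie}. The squaring reflects the fact that policy iteration is Newton's method \cite{puterman}. Running Newton's method on shrinking complex domains is Kolmogorov's device \cite{kolmogorov,moser}. Gomes et al.\ \cite{gomes} recently used a Nash--Moser scheme, with smoothed iterates, for Hamilton--Jacobi equations with small viscosity. Here the iteration is left unchanged. Our contributions are the following.
\begin{enumerate}
\item A short proof of the main result of \cite{kar}, for exact evaluation near the equilibrium, which also gives a rate and a region of attraction common to all iterates.
\item A proof that the exactly evaluated truncated iteration is a finite section of the full one. It is therefore locally stabilizing and convergent, without the large state weight required in \cite[Lemma 7]{kar}.
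\end{enumerate}
We do not treat errors due to finite or mismatched data, or the structured and sparse designs of \cite{kar}.

Section 2 states the problem, and Section 3 solves the lifted Lyapunov equation. Section 4 proves the main result. Section 5 treats truncation, Section 6 gives two examples, and Section 7 concludes.

\section{Problem Formulation}

With the equilibrium shifted to the origin, the plant and the cost are
\begin{equation}\label{plant}
\dot x=f(x)+g(x)u,\qquad J=\int_0^\infty \ell(x,u)\,dt,\qquad \ell(x,u)=x^TQ_1x+u^TRu,
\end{equation}
where $x\in\R^n$, $u\in\R^p$ and $x(0)=x_0$. We omit the factor $1/2$ used in \cite{kar}. An input is \emph{admissible} if it is locally square integrable and its trajectory exists for all $t\ge0$ and tends to zero. We seek to minimize $J$ over admissible inputs. Put $A=Df(0)$ and $B=g(0)$. The following is assumed throughout.

\begin{assumption}\label{ass}
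The maps $f,g$ are real analytic near $0$, $f(0)=0$, $R>0$, $Q_1\ge0$, and $(A,Q_1)$ is observable.
\end{assumption}

Observability is automatic when $Q_1>0$, as in \cite[Section 3.2]{kar}. Analytic functions are extended to complex arguments by their Taylor series. The transpose $T$ never involves conjugation, so $\ell$ and $R[v]:=v^TRv$ are holomorphic. The conjugate transpose is written $H$.

\section{Carleman Linearization}

\subsection{Gains and cost matrices in Carleman space}

Let $\psi(x)$ be the column of all monomials $x^\alpha$, $|\alpha|\ge1$, ordered by degree. A \emph{gain} is a real matrix $K$ such that $u(x)=-K\psi(x)$ converges absolutely near $0$. An infinite matrix $P$ is \emph{convergent} if, for some $r>0$,
\[
\|P\|_r:=\sum_{\alpha,\beta}|P_{\alpha\beta}|\,r^{|\alpha|+|\beta|}<\infty .
\]
For a gain $K$, put $F=f+gu$. The lifted input and closed-loop matrices are defined by
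\[
B_\psi=D\psi(x)\,g(x),\qquad D\psi(x)\,F(x)=\cA_{cl}\,\psi(x).
\]
Since $F(0)=0$, the matrix $\cA_{cl}$ is block upper triangular with respect to degree. Its leading block is $DF(0)=A-BL$, where $L$ consists of the first $n$ columns of $K$. We call $K$ \emph{stabilizing} if $A-BL$ is Hurwitz. Finally, let $Q=\operatorname{diag}(Q_1,0)$, so that $\psi^TQ\psi=x^TQ_1x$.

\subsection{Solution of the Lyapunov equation}

One lemma will solve all the linear equations that we meet. Fix a Hermitian inner product on $\C^\nu$, with norm $|\cdot|$ and open balls $\ball_s$ centered at $0$.

\begin{lemma}\label{lem:flow}
Let $F:\ball_s\to\C^\nu$ and $h:\ball_s\to\C$ be holomorphic, with $|h(z)|\le a|z|^2$ and, for some $c>0$,
\begin{equation}\label{diss}
\re\langle z,F(z)\rangle\le-c|z|^2 .
\end{equation}
Then the flow of $F$ satisfies $|\varphi_t(z)|\le e^{-ct}|z|$ for $t\ge0$. The equation $DW\,F=-h$, $W(0)=0$, has exactly one holomorphic solution on $\ball_s$, and
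\[
W(z)=\int_0^\infty h(\varphi_t(z))\,dt,\qquad |W(z)|\le\frac{a}{2c}|z|^2 .
\]
\end{lemma}

\begin{proof}
We have $\frac{d}{dt}|\varphi_t|^2\le-2c|\varphi_t|^2$, so the flow exists for all $t\ge0$ and decays as stated. It is holomorphic in $z$. The integral therefore converges uniformly to a holomorphic function with the stated bound. This function satisfies $W(z)-W(\varphi_t(z))=\int_0^th(\varphi_\tau(z))\,d\tau$, and differentiating at $t=0$ gives the equation. Every solution satisfies the same identity, and letting $t\to\infty$ gives uniqueness.
\end{proof}

If $F(0)=0$ and $M=DF(0)$ is real and Hurwitz, then \eqref{diss} holds on a small ball for $\langle z,w\rangle=z^HXw$, where $M^TX+XM=-I$.

To obtain a matrix equation, we run two copies of the closed loop. Pairs of states are used in a similar way for Koopman operator equations in \cite{tang}.

\begin{lemma}\label{lem:lyap}
If $K$ is stabilizing, then
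\begin{equation}\label{lyap}
\cA_{cl}^TP+P\cA_{cl}+Q+K^TRK=0
\end{equation}
has exactly one convergent solution $P$. It is real and symmetric. Near $0$, the function $V=\psi^TP\psi$ is the cost of the feedback $u=-K\psi$, and $DV\,F=-\ell(x,u)$.
\end{lemma}

\begin{proof}
On $\C^{2n}$, with the product inner product, put
\[
\tilde F(x,y)=(F(x),F(y)),\qquad h(x,y)=x^TQ_1y+u(x)^TRu(y).
\]
For any convergent $P$, the function $W(x,y)=\psi(x)^TP\psi(y)$ satisfies
\begin{equation}\label{kernel}
DW\,\tilde F+h=\psi(x)^T\big(\cA_{cl}^TP+P\cA_{cl}+Q+K^TRK\big)\psi(y).
\end{equation}
This is an identity of Taylor series, in which each coefficient is a finite sum by triangularity. Thus \eqref{lyap} is equivalent to $DW\,\tilde F=-h$. By Lemma \ref{lem:flow}, the only solution near $0$ that vanishes at $0$ is $\int_0^\infty h(\varphi_t(x),\varphi_t(y))\,dt$. This function is symmetric, is real at real points, and vanishes when $x=0$ or $y=0$. Its Taylor coefficients form the required $P$. Setting $y=x$ gives the last assertion.
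\end{proof}

\section{RL Control in the Carleman Space}

\subsection{Policy iteration and the main result}

Let $u_i=-K_i\psi$ and $F_i=f+gu_i$, and fix $T>0$. The evaluation step of \cite{kar} looks for a symmetric convergent $P$ such that $U=\psi^TP\psi$ satisfies
\begin{equation}\label{data}
U(x(t))-U(x(t+T))=\int_t^{t+T}\ell\big(x,u_i(x)\big)\,d\tau,\qquad t\ge0,
\end{equation}
along $\dot x=F_i(x)$. We call the evaluation \emph{exact} if \eqref{data} holds on all trajectories starting near $0$. The improvement step is
\begin{equation}\label{update}
u_{i+1}=-R^{-1}B_\psi^TP\psi=-\tfrac12R^{-1}g^T\nabla U=:-K_{i+1}\psi .
\end{equation}
For stabilizing $K_i$, let $P_i$ be the solution of \eqref{lyap}, and let $V_i=\psi^TP_i\psi$. The main result consists of three statements.
\begin{enumerate}
\item Equations \eqref{data} and \eqref{lyap} determine the same cost and the same update (Theorem \ref{thm:data}).
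\item If $K_0$ is stabilizing, so is every $K_i$ (Theorem \ref{thm:stab}).
\item The matrices $P_i$ converge to a matrix that represents the optimal cost near $0$ (Theorem \ref{thm:conv}).
\end{enumerate}

\subsection{Theoretical Results}

\begin{theorem}\label{thm:data}
Let $K_i$ be stabilizing, let $P$ be symmetric and convergent, and put $U=\psi^TP\psi$. Along any trajectory of $F_i$ starting sufficiently near $0$, the following are equivalent:
\begin{enumerate}
\item[(a)] equation \eqref{data};
\item[(b)] $\psi^T(\cA_{cl,i}^TP+P\cA_{cl,i}+Q+K_i^TRK_i)\psi=0$;
\item[(c)] $U=V_i$.
\end{enumerate}
In particular, $P_i$ is an exact evaluation, and all exact evaluations give the same $K_{i+1}$.
\end{theorem}

\begin{proof}
The function $e(t)=(U-V_i)(x(t))$ tends to zero. By Lemma \ref{lem:lyap} and \eqref{kernel}, statement (a) says that $e$ is $T$-periodic, and (b) says that $\dot e=0$. Each holds exactly when $e=0$. The update \eqref{update} depends only on $U$.
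\end{proof}

For stability we recall a standard form of Lyapunov's criterion.

\begin{lemma}\label{lem:matrix}
Let $M=A-BL$ and $S\ge0$. If $M^TS+SM+Q_1+L^TRL\le0$, then $M$ is Hurwitz and $S>0$.
\end{lemma}

\begin{proof}
Put $G=M^TS+SM\le0$, and let $Mv=\lambda v$ with $v\ne0$. By observability, $Q_1v$ and $Lv$ do not both vanish. Hence $2\re\lambda\;v^HSv=v^HGv<0$, so $\re\lambda<0$ and $Sv\ne0$. If $Sw=0$, then $w^HGw=0$, so $SMw=Gw=0$. Thus $\ker S$ is $M$-invariant and contains no eigenvector, which forces it to be zero.
\end{proof}

Nothing is lost by our definition of a stabilizing gain. Indeed, suppose only that the cost of $K_0$ near $0$ equals $V_0=\psi^TP\psi$ for some convergent $P$, as it does for the initial pair in \cite{kar}. Then $V_0\ge0$, and Lemma \ref{lem:matrix} applies to the quadratic terms of $DV_0\,F_0=-\ell(x,u_0)$.

Write $S_i$ and $L_i$ for the leading blocks of $P_i$ and $K_i$, and put $M_i=A-BL_i$ and $d_i=u_{i+1}-u_i$.

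\begin{theorem}\label{thm:stab}
Let $K_0$ be stabilizing and the evaluations exact. Then every $K_i$ is stabilizing, and $V_{i+1}\le V_i$ near $0$. Moreover, $S_i\to S_*>0$ and $L_i\to L_*$, where $M_*=A-BL_*$ is Hurwitz.
\end{theorem}

\begin{proof}
Suppose that $K_i$ is stabilizing. We have $DV_i\,F_i=-\ell(x,u_i)$ and $g^T\nabla V_i=-2Ru_{i+1}$. Completing the square gives, for every input value $v$,
\begin{equation}\label{square}
DV_i\,(f+gv)+\ell(x,v)=R[v-u_{i+1}]-R[d_i].
\end{equation}
Take $v=u_{i+1}$. The quadratic terms give
\begin{equation}\label{ineq}
M_{i+1}^TS_i+S_iM_{i+1}+Q_1+L_{i+1}^TRL_{i+1}\le0 .
\end{equation}
Since $V_i\ge0$, we have $S_i\ge0$. Hence $K_{i+1}$ is stabilizing by Lemma \ref{lem:matrix}. Subtracting $DV_{i+1}\,F_{i+1}+\ell(x,u_{i+1})=0$ from the same instance of \eqref{square} yields
\begin{equation}\label{diff}
D(V_i-V_{i+1})\,F_{i+1}=-R[d_i].
\end{equation}
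The integral formula of Lemma \ref{lem:flow} shows that $V_i\ge V_{i+1}$ at real points near $0$. So $S_i$ decreases to some $S_*\ge0$, and $L_{i+1}=R^{-1}B^TS_i$ converges. Now pass to the limit in \eqref{ineq} and apply Lemma \ref{lem:matrix} again.
\end{proof}

\subsubsection{Convergence}

The right side of \eqref{diff} is quadratic in $d_i$, and the gradient of its solution determines $d_{i+1}$. This is the source of the convergence.

Choose the inner product as after Lemma \ref{lem:flow}, and $c>0$, so that $\re\langle z,M_*z\rangle\le-2c|z|^2$. For $w$ holomorphic near $0$, put
\[
[w]_s=\sup_{0<|z|<s}\frac{|w(z)|}{|z|},
\]
with $[w]_s=\infty$ if $w$ has no holomorphic extension to $\ball_s$. If $w(0)=0$, then $[w]_s\to|Dw(0)|$ as $s\to0$.

\begin{lemma}\label{lem:conv}
Under the hypotheses of Theorem \ref{thm:stab}, there are an index $m$, a radius $s>0$ and a holomorphic map $u_*$ on $\ball_s$ such that $[u_{m+j}-u_*]_s=O(2^{-2^j})$. The fields $F_i$, $i\ge m$, and $F_*=f+gu_*$ are holomorphic and satisfy \eqref{diss} on $\ball_s$.
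\end{lemma}

\begin{proof}
Let $\bar u(z)=-L_*z$. We have $f(z)+g(z)v=M_*z+g(z)(v-\bar u(z))+O(|z|^2)$. So there are $\bar s,\eta>0$ such that $f,g$ are holomorphic and bounded on $\ball_{\bar s}$, and $f+gu$ satisfies \eqref{diss} on $\ball_\sigma$ whenever $\sigma\le\bar s$ and $[u-\bar u]_\sigma\le\eta$.

\emph{One step.} Suppose that $\sigma\le\bar s$, $[u_{i+1}-\bar u]_\sigma\le\eta$ and $[d_i]_\sigma<\infty$. By \eqref{diff} and Lemma \ref{lem:flow}, the function $E=V_i-V_{i+1}$ extends to $\ball_\sigma$, with $|E(z)|\le|R|\,[d_i]_\sigma^2\,|z|^2/(2c)$. Let $0<\theta<1$ and $0<|z|<(1-\theta)\sigma$. The closed ball of radius $\theta|z|$ about $z$ lies in $\ball_\sigma$, and its points have norm at most $2|z|$. Cauchy's estimate gives $|DE(z)|\le2|R|\,[d_i]_\sigma^2\,|z|/(c\theta)$. Since $d_{i+1}=\frac12R^{-1}g^T\nabla E$, we obtain
\begin{equation}\label{step}
[d_{i+1}]_{(1-\theta)\sigma}\le\frac{C_0}{\theta}\,[d_i]_\sigma^2,
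\end{equation}
with $C_0>0$ independent of $i$, $\sigma$ and $\theta$.

\emph{Iteration.} Put $\varepsilon=\min\{\eta/2,\,1/(8C_0)\}$ and $\varepsilon_j=\varepsilon\,2^{-j-2^j}$, so that $\sum_{j\ge0}\varepsilon_j\le\varepsilon$. Since $L_i\to L_*$, we can choose first $m$ and then $s_0\le\bar s$ with
\[
[u_m-\bar u]_{s_0}\le\varepsilon,\qquad [d_m]_{s_0}\le\varepsilon_0 .
\]
Let $s_{j+1}=(1-2^{-j-2})s_j$. All these radii are at least $s:=s_0/2$. We claim that $[d_{m+j}]_{s_j}\le\varepsilon_j$ for all $j$. If this holds up to $j$, then $[u_{m+j+1}-\bar u]_{s_j}\le2\varepsilon\le\eta$, and \eqref{step} gives
\[
[d_{m+j+1}]_{s_{j+1}}\le C_0\,2^{j+2}\varepsilon_j^2=8C_0\varepsilon\,\varepsilon_{j+1}\le\varepsilon_{j+1}.
\]
This proves the claim. Hence $u_*=u_m+\sum_{j\ge0}d_{m+j}$ converges on $\ball_s$ at the stated rate. Finally, $[u_i-\bar u]_s\le\eta$ for $i\ge m$ and for the limit, which gives \eqref{diss}.
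\end{proof}

The limit is real at real points and has linear part $-L_*$. Thus $u_*=-K_*\psi$ for a stabilizing gain $K_*$. Let $P_*$ and $V_*$ be given by Lemma \ref{lem:lyap}, and let $x_i(t)$ and $x_*(t)$ be the trajectories of $F_i$ and $F_*$ from $x_0$.

\begin{theorem}\label{thm:conv}
Under Assumption \ref{ass}, let $K_0$ be stabilizing and the evaluations exact. There are constants $r,C,\mu>0$, $\gamma\in(0,1)$ and a neighborhood $\Omega$ of $0$ in $\R^n$, which may depend on $K_0$ but not on $i$, with the following properties.
\begin{enumerate}
\item[(a)] $\|P_i-P_*\|_r\le C\gamma^{2^i}$ for all $i$.
\item[(b)] For $x_0\in\Omega$, the feedback $u_*$ minimizes $J$ over all admissible inputs, and $V_i(x_0)$ decreases to the minimum $V_*(x_0)$.
\item[(c)] For $x_0\in\Omega$, we have $|x_i(t)|\le Ce^{-\mu t}|x_0|$. Moreover, $x_i\to x_*$, $u_i(x_i)\to u_*(x_*)$, and $\psi(x_i)\to\psi(x_*)$ in $\ell^1$, all uniformly in $t\ge0$.
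\end{enumerate}
\end{theorem}

\begin{proof}
It suffices to treat $i\ge m$. The finitely many other indices are covered by Theorem \ref{thm:stab}, after shrinking $r,\mu,\Omega$ and enlarging $C$.

(a) In the notation of the proof of Lemma \ref{lem:lyap}, the functions $W_i$ and $W_*$ are holomorphic on the ball of radius $s$ in $\C^{2n}$, by Lemmas \ref{lem:flow} and \ref{lem:conv}. They satisfy
\[
D(W_i-W_*)\,\tilde F_i=-(h_i-h_*)-DW_*\,(\tilde F_i-\tilde F_*).
\]
On the ball of radius $s/2$, the right side is bounded by a fixed multiple of $[u_i-u_*]_s\,|(x,y)|^2$. By Lemma \ref{lem:flow}, $\sup|W_i-W_*|=O([u_i-u_*]_s)$ on that ball. Choose $r$ so that the ball contains the closed polydisc of radius $2r$. Cauchy's coefficient bounds give $\|P_i-P_*\|_r\le4^n\sup|W_i-W_*|$. This proves (a), with $\gamma=2^{-2^{-m}}$.

(b) The integral formula for \eqref{diff} gives $V_i\ge V_{i+1}$ at all real points of $\ball_s$. By (a), $V_i\to V_*$ uniformly on a complex neighborhood of $0$, so the gradients converge too. The limit of \eqref{square} is
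\begin{equation}\label{hjb}
DV_*\,(f+gv)+\ell(x,v)=R[v-u_*]\ge0
\end{equation}
for real $v$ and real $x$ with $|x|\le\rho$, for some $\rho<s$. The leading block of $P_*$ is $S_*>0$, so we may also assume that $V_*(x)\ge\kappa|x|^2$ there, with $\kappa>0$. Let
\[
\Omega=\{x\in\R^n:\ |x|<\rho,\ V_*(x)<\kappa\rho^2\},
\]
and take an admissible input from $x_0\in\Omega$. If its trajectory stays in $|x|<\rho$, integrating \eqref{hjb} gives $J\ge V_*(x_0)$. Otherwise there is a last time $\tau$ with $|x(\tau)|=\rho$. Integrating from $\tau$ gives $J\ge V_*(x(\tau))\ge\kappa\rho^2>V_*(x_0)$. The feedback $u_*$ has cost $V_*(x_0)$, so it is optimal.

(c) Lemma \ref{lem:flow} bounds $|x_i(t)|$ and $|x_*(t)|$ by $e^{-ct}|x_0|$. Since $F_i\to F_*$ uniformly, Gronwall's inequality gives $x_i\to x_*$ uniformly on bounded time intervals. The common exponential bound extends this to $[0,\infty)$. For small $\rho$, the maps $u_*$ and $\psi$ (with values in $\ell^1$) are Lipschitz on $|x|\le\rho$. Together with the uniform convergence of $u_i$, this gives the other two limits.
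\end{proof}

\section{Truncation at order $N$}

Fix $N\ge1$, and let $\psi_N$ list the monomials of degree at most $N$. The \emph{section} of a gain or an infinite matrix is its restriction to these monomials. Given a gain $\hat K_i$ on $\psi_N$, let $\hat\cA_i$ be the section of the closed-loop matrix of the polynomial feedback $-\hat K_i\psi_N$. The truncated iteration analyzed in \cite[Section 5.3]{kar} solves
\begin{equation}\label{trunc}
\hat\cA_i^T\hat P_i+\hat P_i\hat\cA_i+Q_N+\hat K_i^TR\hat K_i=0,
\end{equation}
where $Q_N$ is the section of $Q$. It then obtains $\hat K_{i+1}$ by applying \eqref{update} to $U=\psi_N^T\hat P_i\psi_N$ and discarding the terms of degree above $N$.

Elias, Sun and Motee \cite{elias} showed that finite sections of the lifted Riccati equation of a scalar plant are exact. The same triangularity, which underlies Al'brekht's recursion \cite{albrekht}, applies to each policy iterate in any dimension.

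\begin{theorem}\label{thm:trunc}
Let $\hat K_0$ be the section of a stabilizing gain $K_0$, and let \eqref{trunc} be solved exactly. Then $\hat K_i$ and $\hat P_i$ are the sections of $K_i$ and $P_i$, and they converge to the sections of $K_*$ and $P_*$. Every $\hat\cA_i$ is Hurwitz, and every feedback $-\hat K_i\psi_N$ makes the origin of the plant \eqref{plant} locally exponentially stable.
\end{theorem}

\begin{proof}
Suppose that $\hat K_i$ is the section of $K_i$. The two closed-loop fields agree through degree $N$. So $\hat\cA_i$ is the section of $\cA_{cl,i}$, and both fields have the Hurwitz Jacobian $M_i$, which gives local exponential stability. The $k$th diagonal block of $\hat\cA_i$ governs the vector of degree-$k$ monomials along $\dot x=M_ix$. These vectors decay, and their initial values span the whole space. Hence each diagonal block is Hurwitz, and so is $\hat\cA_i$.

It follows that \eqref{trunc} has a unique solution. By triangularity, the section of $P_i$ is a solution, so it equals $\hat P_i$. Each omitted entry of $P_i$ has $|\alpha|+|\beta|\ge N+2$. Thus $\psi_N^T\hat P_i\psi_N$ and $V_i$ agree through degree $N+1$, and their updates agree through degree $N$. This completes the induction. Convergence follows from Lemma \ref{lem:conv} and Theorem \ref{thm:conv}(a).
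\end{proof}

\section{Examples}

The statements in \cite{kar} do not specify a norm for $P_i$, a domain for the series, or the sense in which \eqref{data} determines $P_i$. Two scalar examples explain the choices made above.

\subsection{Case 1: The data determine only the cost function}

For $n=1$ we have $x\cdot x^3=x^2\cdot x^2$. Adding $1$ to $P_{13}$ and $P_{31}$, and $-2$ to $P_{22}$, does not change $\psi^TP\psi$. So \eqref{data} has many matrix solutions, whereas \eqref{lyap} has one. The equivalence must therefore be read on the lifted states, as in Theorem \ref{thm:data}. Convergence of matrices requires a choice of representative, and Theorem \ref{thm:conv} uses the solution of \eqref{lyap}.

\subsection{Case 2: The radius depends on the initial gain}

Take $\dot x=u$ and $Q_1=R=1$, so that $V_*=x^2$. Start from the globally stabilizing feedback $u_0=-xe^{bx}$, with $b>0$. Writing $u_i=-xw_i$, we find
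\[
V_i'=x\,(w_i+w_i^{-1}),\qquad w_{i+1}=\tfrac12(w_i+w_i^{-1}).
\]
Thus $V_0$ is entire and $w_1=\cosh bx$. The function $w_2$ has poles at $\pm\pi\sqrt{-1}/(2b)$, and every later $w_i$ inherits them. For all $i\ge1$, any series $\psi^TP\psi$ representing $V_i$ therefore diverges when $|x|>\pi/(2b)$. If $b>\pi/2$, the entries of such a $P$ are unbounded. Hence, even for a linear plant, the matrices need not converge in an unweighted norm, and no radius $r$ works for all stabilizing initial gains.

\section{Conclusions and Future work}

Near the equilibrium and with exact evaluation, the stability, monotonicity, convergence and optimality of Carleman policy iteration all follow from the identity \eqref{square}. Its quadratic terms give Kleinman's iteration, and Cauchy's estimate controls all the higher terms at once. The truncated design inherits local stability and convergence by triangularity. It would be useful to make the radius explicit, and to carry the errors of least-squares evaluation through the estimate \eqref{step}.

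\end{document}
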